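\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assump}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\M}{\mathcal M}
\newcommand{\I}{\mathcal I}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}

\title{An exactly unbiased AIC for models with singularities and boundaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
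Near a singularity of the parameter space, the correct penalty in the Akaike
information criterion (AIC) depends on a local parameter that cannot be estimated
consistently. We ask when some statistic nevertheless has this penalty as its
expectation at every point of the model. In the Gaussian limit experiment, we show
that such a statistic exists if the jumps of the maximum likelihood estimator avoid
the characteristic directions of the model's equations. This holds for every model
defined by quadratic equations and convex constraints, and for every algebraic cone
at almost every Fisher information. For unions of polyhedral cones the condition is
also necessary, and we determine which moments can be finite. As consequences,
phylogenetic tree space on any number of taxa has a criterion with uniformly
vanishing bias and a penalty of bounded variance, given in closed form for three
species under the coalescent. Best subset selection has an exactly unbiased $C_p$
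for almost every design, but in general not for orthogonal designs.
\end{abstract}

\section{Introduction}

The AIC \cite{Akaike} is justified by an unbiasedness property. If data come from a
regular candidate model with $k$ parameters, then adding $2k$ to
$-2\log L(\widehat\theta_n)$ removes the asymptotic bias of this quantity as an
estimate of the expected out-of-sample deviance, called the \emph{target}. The
property fails at singularities and boundaries. In phylogenetics, for example, the
AIC is biased when edges are short or the topology is estimated
\cite{Jhwueng,SuskoRoger}.

Mitchell, Allman and Rhodes \cite{MAR} identify the correction needed at such
points. Locally, one observes a Gaussian vector $Z$ whose mean $\mu$ lies in a set
$\M$, typically a tangent cone of the model \cite{Drton}. The maximum likelihood
estimate is the nearest point $P(Z)$ of $\M$, and their generalized AIC (AICg)
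replaces $k$ by the \emph{effective number of parameters}
\begin{equation}\label{eq:ke}
k_e(\mu)=\E_\mu\ip{Z-\mu}{P(Z)-\mu}.
\end{equation}
Since $\mu$ is unknown, the AICg is not a statistic. The plug-in, least favorable and
pretest versions proposed in \cite{MAR} are biased at or near the singularity. Even
for their three-ray model $T3$, they do not find a correction that uniformly
outperforms the AIC in their strict sense. This article addresses the underlying
question: \emph{for which models does some statistic have expectation $k_e(\mu)$ at
every $\mu\in\M$?}

\smallskip

For convex $\M$, Stein's lemma \cite{Stein} shows that the divergence of $P$ is such
a statistic \cite{MW,Kato}. Otherwise $P$ may jump. Hansen and Sokol \cite{HS} show
that the divergence then misses a term given by a singular measure, and they pose the
estimation of this term as an open problem. Tibshirani \cite{Tib} and Mikkelsen and
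Hansen \cite{MH} express such terms as integrals over the discontinuities. Methods
that perturb the data \cite{Breiman,Ye,Tian,OLT} apply to discontinuous estimators,
but they are only approximately unbiased, or are unbiased for a noisier problem.
Indeed, when the singular measure is non-zero, completeness of the Gaussian family
rules out any statistic that is unbiased for all $\mu\in\R^d$.

Akaike's requirement, like that of \cite{MAR}, is unbiasedness only for $\mu\in\M$,
and this smaller family is usually incomplete. Each polynomial vanishing on $\M$
gives a differential operator that produces unbiased estimators of zero. That device
is due to Wijsman \cite{Wijsman}, and was developed by Kagan and Palamodov \cite{KP}.
We apply it to non-smooth functions, in order to cancel the singular measure. The
cancellation requires the jumps of $P$ to point in suitable directions. We show that,
for large classes of models, the nearest point property forces them to do so.

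\smallskip

Our main results are as follows. An exactly unbiased penalty exists for every
semialgebraic model with non-characteristic jumps (Theorem~\ref{thm:exist}). These
include all models defined by quadratic equations and convex constraints, and all
algebraic cones with generic Fisher information (Theorem~\ref{thm:classes}). Some
cubic cones have no unbiased penalty. For unions of polyhedral cones we obtain
necessary and sufficient conditions, both for existence and for the finiteness of
each moment (Theorem~\ref{thm:poly}). In particular, an orthant space has an unbiased
penalty for every Fisher information exactly when its complex is flag. This is the
same property that makes tree space non-positively curved \cite{BHV}.

\smallskip

Section~\ref{sec:def} fixes the setting and introduces the example models. The
general theorems are proved in Section~\ref{sec:main} and applied to the examples in
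Section~\ref{sec:app}. Section~\ref{sec:iid} passes from the Gaussian limit to
i.i.d.\ samples, uniformly in the generating parameter. Three longer derivations are
placed in appendices.

\section{Definitions, assumptions and models}\label{sec:def}

\subsection{Definitions}

Let $G$ be a positive definite $d\times d$ matrix, the Fisher information, and put
$\ip uv=u^TGv$. The norm $|\cdot|$, distances, volumes, gradients and the orthogonal
projection $\Pi_E$ onto a subspace $E$ all refer to this inner product. We write
$\phi(z)=(2\pi)^{-d/2}e^{-|z|^2/2}$, and $\sigma$ for $(d-1)$-dimensional surface
measure. A \emph{cone} is a set closed under multiplication by non-negative scalars.

\begin{definition}
Let $V\supseteq\M$. An \emph{unbiased penalty on $V$} is a Borel function $g$ such
that $\E_\mu|g(Z)|<\infty$ and $\E_\mu g(Z)=k_e(\mu)$ for all $\mu\in V$. If $V$ is
not mentioned, $V=\M$. The corresponding \emph{unbiased AIC} is
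\[
\mathrm{AICu}=-2\log L(P(Z))+2g(Z).
\]
\end{definition}

Up to a common constant, the target is $d+\E_\mu|P(Z)-\mu|^2$ and the first term of
the AICu is $|Z-P(Z)|^2$. Expanding the square shows that the expected AICu equals
the target throughout $V$.

\begin{definition}
For a non-zero polynomial $f$, let $f^{\rm top}$ be its homogeneous part of highest
degree. A vector $v$ is \emph{characteristic} for a real algebraic set $V$ if
$f^{\rm top}(v)=0$ for every non-zero $f$ vanishing on $V$.
\end{definition}

If $V$ is a cone, its ideal is homogeneous, and the characteristic vectors are
exactly the points of $V$.

\subsection{Assumptions}

The following are in force until Section~\ref{sec:iid}.

\begin{assump}
$Z\sim\mathcal N(\mu,G^{-1})$ with $G$ known. Thus $Z$ has density $\phi(z-\mu)$.
\end{assump}

\begin{assump}
$\M\subseteq\R^d$ is non-empty, closed and semialgebraic.
\end{assump}

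We use standard facts on semialgebraic sets \cite{BCR}: existence of semialgebraic
selections, decomposition into smooth cells, and the dimension formula for fibers.
Let $\Sigma$ be the set of points with more than one nearest point in $\M$, and let
\[
\psi(z)=\max_{m\in\M}\left(\ip zm-\tfrac12|m|^2\right).
\]
The function $\psi$ is convex, and each nearest point to $z$ is a subgradient of
$\psi$ at $z$. Hence $\Sigma$ is a null set and $P=\nabla\psi$ almost everywhere.
The next lemma is the semialgebraic form of the representations in \cite{HS,MH}.
Here $\dv P$ denotes the pointwise divergence.

\begin{lemma}\label{lem:wall}
There is a smooth hypersurface $W\subseteq\Sigma$, possibly empty, with
$\sigma(\Sigma\setminus W)=0$, on which there are exactly two nearest points
$p(x),q(x)$, both smooth in $x$. The vector $J=p-q$ is normal to $W$. The singular
part of the Hessian measure of $\psi$ is $|J|^{-1}J\otimes J\,\sigma|_W$. With
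$\nu=|J|\,\sigma|_W$,
\begin{equation}\label{eq:stein}
k_e(\mu)=\E_\mu\dv P(Z)+\int\phi(x-\mu)\,d\nu(x),\qquad\mu\in\R^d,
\end{equation}
and both terms are finite and non-negative.
\end{lemma}

\begin{proof}
Partition $\Sigma$ into smooth cells, each carrying two distinct smooth selections
of nearest points. The restriction of $\psi$ to a cell is smooth, so all subgradients
at a point of the cell have the same tangential component. On a cell of dimension
$d-1$ the nearest points therefore lie on a line normal to the cell. They also lie on
a sphere, so there are exactly two. Let $W$ be the union of these cells, with their
frontiers removed.

The map $P$ has locally bounded variation, and is smooth off a closed semialgebraic
set of dimension less than $d$. The derivative of such a map gives no mass to
$\sigma$-null sets, and on a hypersurface with unit normal $n$ it equals
$(P^+-P^-)\otimes n\,\sigma$, where $P^\pm$ are the traces
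\cite[Lemma 3.76, Theorem 3.77]{AFP}. Now $P$ is continuous at each point outside
$\Sigma$. On $W$, with $n=J/|J|$, its traces are $p$ and $q$. This gives the singular
part. Finally, $P$ grows at most linearly and $\Delta\psi$ is a non-negative measure,
so integrating \eqref{eq:ke} by parts gives \eqref{eq:stein}.
\end{proof}

We call $W$ the \emph{wall} and $J$ the \emph{jump}. A small example shows how the
wall term in \eqref{eq:stein} can be replaced by the mean of a function.

\begin{example}[Two exclusive positive effects]
Let $G=I$ and $\M=\{\mu\in[0,\infty)^2:\mu_1\mu_2=0\}$, and write $z=(a,b)$. The wall
is the ray $a=b>0$, and $\nu=2a_+\delta(a-b)$. This is $\partial_a\partial_bw$ for
$w=\min(a_+,b_+)^2$, and the product rule gives
\[
\partial_a\partial_b(w\phi)=\phi\,\nu-a_+b_+\left(2-\min(a,b)^2\right)\phi .
\]
The integral of the left side against $e^{\ip\mu z}$ is a multiple of $\mu_1\mu_2$,
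so it vanishes on $\M$. An unbiased penalty is therefore
\[
g(a,b)=\mathbf 1\{\max(a,b)>0\}+a_+b_+\left(2-\min(a,b)^2\right).
\]
\end{example}

\subsection{Example models}

A model is \emph{polyhedral} if it is a finite union of convex polyhedral cones. We
consider the following ones.

The \emph{multiple half-lines model} of \cite{MAR} is a union of $l$ rays in the
plane. Model $T3$ describes the three gene tree probabilities for three species under
the multispecies coalescent, when the species tree is unknown. Two probabilities are
equal and the third is at least as large. Its local limit at the star tree consists
of three rays at angles $2\pi/3$.

For a simplicial complex $\Gamma$ with vertices $1,\dots,d$, the \emph{orthant space}
is
\[
\M_\Gamma=\{m\in[0,\infty)^d:\operatorname{supp}m\in\Gamma\}.
\]
The complex is \emph{flag} if a set of vertices is a face whenever all of its pairs
are faces. In \emph{tree space} \cite{BHV} the coordinates are edge lengths indexed
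by the splits of a set of taxa, and the faces are the sets of splits displayed by a
common tree. Pairwise compatible splits are jointly compatible, so this complex is
flag.

For a $d\times N$ design matrix $X$, the \emph{best subset model} is
$\{X\beta:\beta\text{ has at most $k$ non-zero entries}\}$, with $G=I$. In this case
the AICu is a version of Mallows' $C_p$ that accounts for the search over subsets.

\section{An unbiased AIC}\label{sec:main}

\subsection{Semialgebraic models}

\begin{theorem}\label{thm:exist}
Let $V\supseteq\M$ be a real algebraic set. If $J(x)$ is non-characteristic for $V$
at $\nu$-almost every $x$, then there is an unbiased penalty on $V$.
\end{theorem}

\begin{proof}
Use orthonormal coordinates. By the Hilbert basis theorem there is a finite set
$\mathcal F$ of polynomials vanishing on $V$ such that the common zeros of their top
forms are the characteristic vectors. The part of $W$ where $J$ is non-characteristic
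is open in $W$ and has full measure. A partition of unity on it gives
\[
\phi\,\nu=\sum_i a_i\,\sigma|_W .
\]
Here each $a_i\ge0$ is smooth, with compact support in a patch of $W$ of diameter at
most $1$, and on this patch $f^{\rm top}(J)\neq0$ for some $f\in\mathcal F$.

Fix one $a=a_i$ and its $f$, of degree $m\ge1$. In a tubular neighborhood of the
support of $a$, let $t(z)$ be the signed distance to the patch, and extend $a$ to be
constant along normals. As $\nabla t$ is parallel to $J$, we have
$f^{\rm top}(\nabla t)\ne0$. Fix $\chi\in C_c^\infty(-1,1)$ equal to $1$ near $0$,
and put
\[
\kappa(s)=\chi(s)\frac{s^{m-1}}{(m-1)!}\mathbf 1\{s>0\}.
\]
Then $\kappa^{(m)}=\delta_0-\rho_m$, with $\rho_m$ smooth and supported in $[0,1]$.
For small $\epsilon\in(0,1)$ define the compactly supported function
\[
u_\epsilon=\frac{(-1)^m a}{f^{\rm top}(\nabla t)}\;\epsilon^{m-1}\kappa(t/\epsilon).
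\]
The derivatives of $\epsilon^{m-1}\kappa(t/\epsilon)$ of order less than $m$ are
bounded uniformly in $\epsilon$. Hence, as distributions,
\[
f(-\nabla)u_\epsilon=a\,\sigma|_W-b_\epsilon,\qquad
b_\epsilon=a\,\epsilon^{-1}\rho_m(t/\epsilon)+O(1),
\]
where the function $b_\epsilon$ is supported within distance $\epsilon$ of the patch,
on a set of volume $O(\epsilon)$. It follows that
$\|b_\epsilon\|_1\to\|\rho_m\|_1\int a\,d\sigma$ as $\epsilon\to0$. This limit does
not involve the size of $f^{\rm top}(\nabla t)$ or the derivatives of $a$. Choosing
$\epsilon$ separately for each $i$, we obtain functions $b_i$ with
$\|b_i\|_1\le C\int a_i\,d\sigma$, where $C$ does not depend on $i$.

The integral of $f(-\nabla)u_\epsilon$ against $e^{\ip\mu z}$ is
$f(\mu)\int u_\epsilon e^{\ip\mu z}dz$. Therefore
\begin{equation}\label{eq:patch}
\int e^{\ip\mu z}b_i\,dz=\int e^{\ip\mu z}a_i\,d\sigma,\qquad\mu\in V.
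\end{equation}
Every point in the support of $b_i$ is within distance $2$ of every point in the
support of $a_i$, so
\[
\sum_i\int e^{\ip\mu z}|b_i|\,dz\le Ce^{2|\mu|}\int e^{\ip\mu z}\phi\,d\nu<\infty .
\]
We may thus sum \eqref{eq:patch} over $i$. Since
$\phi(z-\mu)=\phi(z)e^{\ip\mu z-|\mu|^2/2}$, equation \eqref{eq:stein} shows that
$g=\dv P+\phi^{-1}\sum_ib_i$ is an unbiased penalty on $V$.
\end{proof}

For many models the hypothesis can be verified without locating the wall.

\begin{theorem}\label{thm:classes}
Let $\M=V\cap K$, where $V$ is real algebraic and $K$ is closed, convex and
semialgebraic.
\begin{enumerate}
\item[(a)] If $V$ is the zero set of polynomials of degree at most two, then there is
an unbiased penalty on $V$ for every $G$.
\item[(b)] If $V$ and $K$ are cones, then there is an unbiased penalty on $V$ for
every $G$ outside a proper algebraic subset of the symmetric matrices.
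\end{enumerate}
\end{theorem}

\begin{proof}
Let $p\ne q$ be nearest points to $z$. Their midpoint lies in $K$ and is strictly
closer to $z$, so
\begin{equation}\label{eq:mid}
\tfrac12(p+q)\notin V.
\end{equation}

(a) By \eqref{eq:mid}, some defining polynomial $f$ is non-zero at the midpoint. Its
quadratic part $f_2$ satisfies
\[
\tfrac12f_2(p-q)=f(p)+f(q)-2f\left(\tfrac12(p+q)\right)\ne0 .
\]
Every jump is thus non-characteristic, and Theorem~\ref{thm:exist} applies.

(b) Cones in $\R$ are convex, so assume $d\ge2$. Put $y=Gz$. The nearest points
maximize $2y^Tm-m^TGm$ over $\M$. The maximum is $2\psi(z)$, which is homogeneous of
degree two and positive on $\Sigma$. Let $Q=G-yy^T$, regarded as a quadratic form.
Maximizing along each ray shows that $2\psi(z)=1$ exactly when $Q$ is non-negative on
$\M\cap\{y^Tm\ge0\}$ and has a non-trivial zero there. In that case the nearest
points are the $m\in\M$ with $Q(m)=0$ and $y^Tm=1$.

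Let $\mathcal T$ be the semialgebraic set of pairs $(G,y)$ for which $2\psi=1$ and
there are exactly two nearest points. Put $D=d(d+1)/2$. For each $G$, the set
$\Sigma$ is a union of open rays and has dimension at most $d-1$. The normalization
selects one point on each ray, so $\dim\mathcal T\le D+d-2$.

We now vary $y$ while holding $Q$ fixed. Take $(G,y)\in\mathcal T$ with nearest points
$p,q$. They are linearly independent, since $y^Tp=y^Tq=1$. For $y'$ close to $y$, the
matrix $G'=Q+y'y'^T$ is positive definite. If a unit vector $m$ has
$(y^Tm)(y'^Tm)\le0$, then $y^Tm$ is small, and so $Q(m)>0$. Consequently $Q$ is
non-negative on $\M\cap\{y'^Tm\ge0\}$, and its zeros there are the rays through $p$
and $q$. Thus $(G',y')\in\mathcal T$, with jump
\[
J'=\frac p{y'^Tp}-\frac q{y'^Tq}.
\]
The non-empty fibers of the map $(G,y)\mapsto Q$ on $\mathcal T$ are therefore open
sets of vectors $y$. Hence the image of this map has dimension at most $D-2$.

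By \eqref{eq:mid}, some polynomial $f$ vanishing on $V$ is not identically zero on
the plane spanned by $p$ and $q$. As $y'$ varies, $J'$ covers an open subset of that
plane. So $f(J')$ is a non-zero rational function of $y'$. It follows that the set
$\mathcal B\subseteq\mathcal T$ on which the jump lies in $V$ meets each fiber in
dimension at most $d-1$, and
\[
\dim\mathcal B\le(D-2)+(d-1).
\]
The matrices $G$ for which $\{y:(G,y)\in\mathcal B\}$ has dimension at least $d-2$
thus form a semialgebraic set of dimension less than $D$. For every other $G$, undoing
the normalization shows that $\{x\in W:J(x)\in V\}$ has dimension at most $d-2$.
Theorem~\ref{thm:exist} then applies.
\end{proof}

\begin{remark}
Part (a) covers tree space, and matrices and tensors of rank at most one. Part (b)
covers all finite unions of subspaces, and matrices of bounded rank with or without
positive semidefiniteness. Unbiasedness holds on all of $V$. Competing hypotheses
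$V\cap K_1,V\cap K_2,\dots$, such as different monophyly constraints on a tree, can
therefore be compared without bias, whichever of them is true.
\end{remark}

\subsection{Polyhedral models}

Let $\M$ be a union of $r$ convex polyhedral cones with linear spans
$L_1,\dots,L_r$, and let $V=\bigcup_jL_j$. Let $U_j$ be the uniform distribution on
the unit ball of $L_j^\perp$, and define the measure $h_j=\nu*U_j$. When $h_j$ has a
density, we denote it by the same letter.

\begin{theorem}\label{thm:poly}
Let $\M$ be polyhedral.
\begin{enumerate}
\item[(a)] An unbiased penalty exists if and only if $\nu\{x:J(x)\in V\}=0$.
\item[(b)] Let $1\le\gamma<\infty$. An unbiased penalty with
$\E_\mu|g|^\gamma<\infty$ for all $\mu\in\M$ exists if and only if every $h_j$ has a
density in $L^\gamma_{\rm loc}$.
\item[(c)] Suppose that for some $c>0$,
\begin{equation}\label{eq:unif}
\dist(J,V)\ge c|J|\quad\text{on }W.
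\end{equation}
Then there is an unbiased penalty with $|g(z)|\le C(1+\dist(z,\M))$, where $C$
depends only on $d$, $r$ and $c$. In particular, each of its moments is bounded
uniformly over $\mu\in\M$.
\end{enumerate}
\end{theorem}

The proof uses an explicit penalty, built with differences in place of derivatives.

\begin{lemma}\label{lem:explicit}
If every $h_j$ has a density, there is an unbiased penalty $g$ on $V$ such that, for
all $z$ and all $1\le\gamma\le\infty$,
\[
\|g\|_{L^\gamma(B(z,1))}\le C(d,r)\Big(1+\max_j\|h_j\|_{L^\gamma(B(z,r))}\Big).
\]
\end{lemma}

\begin{proof}
Given $x\in W$, draw $w_1,\dots,w_r$ independently, with $w_j$ distributed as $U_j$
conditioned on $\ip x{w_j}\le0$. Write $\E^x$ for expectation over these draws, and
$w_S=\sum_{j\in S}w_j$. If $\mu\in V$, then $\ip\mu{w_j}=0$ for some $j$. Expanding
$\prod_j(1-e^{\ip\mu{w_j}})=0$ gives
\begin{equation}\label{eq:incl}
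1=\sum_{S\ne\emptyset}(-1)^{|S|+1}e^{\ip\mu{w_S}}.
\end{equation}
Define a signed measure on bounded sets $A$ by
\begin{equation}\label{eq:lambda}
\lambda(A)=\sum_{S\ne\emptyset}(-1)^{|S|+1}\int
\E^x\left[\mathbf 1_A(x+w_S)\,e^{\ip x{w_S}+|w_S|^2/2}\right]d\nu(x).
\end{equation}
We have $\phi(x+w-\mu)e^{\ip xw+|w|^2/2}=\phi(x-\mu)e^{\ip\mu w}$. Together with
\eqref{eq:incl}, this yields
\[
\int\phi(z-\mu)\,d\lambda(z)=\int\phi(x-\mu)\,d\nu(x),\qquad\mu\in V,
\]
with absolute convergence because $|w_S|\le r$.

The conditioning bounds the exponential in \eqref{eq:lambda} by $e^{r^2/2}$, and it
at most doubles each $U_j$. Choosing any $j(S)\in S$, we obtain
\[
|\lambda|\le2^re^{r^2/2}\sum_{S\ne\emptyset}h_{j(S)}*U_S',
\]
where $U'_S$ is the convolution of the remaining $U_j$ with $j\in S$. This is a
probability measure supported within distance $r-1$ of the origin. So $\lambda$ has a
density satisfying the stated bound. Since $P$ is almost everywhere locally an
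orthogonal projection, $0\le\dv P\le d$. Take $g=\dv P+d\lambda/dz$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
(a) Sufficiency is Theorem~\ref{thm:exist}. Conversely, let $g$ be unbiased and let
$L=L_j\neq\{0\}$. The signed measure $(g-\dv P)\phi\,dz-\phi\,\nu$ is finite, as
$0\in\M$. Its Laplace transform converges absolutely and vanishes on $\M\cap L$,
which has interior points in $L$. By uniqueness of Laplace transforms, its image under
$\Pi_L$ is zero. Hence the image of $\phi\,\nu$ under $\Pi_L$ has density
\begin{equation}\label{eq:cond}
\E_0\left[g(Z)-\dv P(Z)\mid\Pi_LZ\right]
\end{equation}
with respect to the standard Gaussian measure on $L$.

The tangent space of $W$ is $J^\perp$, so the critical points of $\Pi_L:W\to L$ are
exactly the points with $J\in L$. By Sard's theorem their image is null in $L$. As
the image of $\phi\,\nu$ is absolutely continuous and $\nu\ge0$, we conclude that
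$\nu\{J\in L\}=0$.

(b) If $\E_0|g|^\gamma<\infty$, then \eqref{eq:cond} is locally in $L^\gamma$ by
Jensen's inequality. On a bounded set, $h_j$ is dominated by a constant times the
product of the image of $\phi\,\nu$ on $L_j$ and Lebesgue measure on $L_j^\perp$.
Thus $h_j\in L^\gamma_{\rm loc}$.

For the converse, homogeneity gives $\nu(tA)=t^d\nu(A)$. For $t\ge1$, the image of
$U_j$ under $w\mapsto w/t$ is at most $t^dU_j$. So $h_j(tz)\le t^dh_j(z)$ for almost
every $z$. The $L^\gamma$ norm of $h_j$ on $B(0,t)$ therefore grows at most
polynomially, and Lemma~\ref{lem:explicit} gives the required penalty.

(c) We may assume $W\ne\emptyset$, so that $E=L_j^\perp\ne\{0\}$. Let $\Delta_E$ be
the Laplacian in the directions of $E$. By convexity, Lemma~\ref{lem:wall} and
\eqref{eq:unif},
\[
\Delta_E\psi\ge\frac{|\Pi_EJ|^2}{|J|}\,\sigma|_W\ge c^2\nu .
\]
Let $\eta\ge0$ be a smooth function on $E$, supported in the ball of radius $2$, that
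dominates the density of $U_j$. Convolving with $\eta$ along $E$ and using
$\int\nabla\eta=0$, we find
\[
c^2h_j(z)\le\int_E\ip{\nabla\eta(w)}{P(z-w)-z}\,dw
\le\|\nabla\eta\|_1\left(4+\dist(z,\M)\right).
\]
Apply Lemma~\ref{lem:explicit} with $\gamma=\infty$. The moment bounds follow from
$\dist(Z,\M)\le|Z-\mu|$.
\end{proof}

\begin{remark}\label{rem:var}
Finite variance cannot be added to the conclusion of Theorem~\ref{thm:exist} or
Theorem~\ref{thm:classes}(b). In $\R^4$, let $\M$ be the union of
$\operatorname{span}(e_1,e_2)$, $\operatorname{span}(e_3,e_4)$ and
$L=\{z_1+z_3=0\}$, and let $v$ be a unit normal to $L$. For $G=I$, the wall near
$(1,0,1,0)$ is the quadric $z_1^2+z_2^2=z_3^2+z_4^2$. On it,
$\ip Jv=(z_1-z_3)/\sqrt2$ changes sign, and the sign change persists for $G$ near $I$.
If the measure $h$ associated with $L$ has a density, then
$h(x+tv)\ge|J(x)|^2/(2|\ip{J(x)}v|)$ for almost all such $x$ and $|t|<1$. Integrating
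against $h$ itself bounds $\int h^2$ over a bounded set from below by a multiple of
$\int|\ip Jv|^{-1}d\sigma=\infty$. For almost every $G$ near $I$, therefore, unbiased
penalties exist, and all of them have infinite variance at $\mu=0$.
\end{remark}

\section{Applications of the AICu to example models}\label{sec:app}

\subsection{Model $T3$}

Let $u_1,u_2,u_3$ be the unit vectors along the three rays, and put
$x_i=\ip z{u_i}$, so that $x_1+x_2+x_3=0$.

\begin{prop}\label{prop:T3}
Let $b$ be the largest and $a$ the second largest of $x_1,x_2,x_3$. An unbiased
penalty for model $T3$ is given by $g=1$ if $a\le0$, and otherwise by
\[
g=\frac74+\frac{a^2+7ab-2b^2}2+\frac{3a^2(b^2-2ab-a^2)}2
+\frac{a^2(b-a)^2(a+2b)(2a+b)}9 .
\]
It satisfies $|g(z)|\le C(1+\dist(z,\M)^6)$.
\end{prop}

The computation is in Appendix~\ref{app:T3}. The mean of $2g$ reproduces the whole
limiting AICg bias correction of \cite{MAR}, from $2+3\sqrt3/(2\pi)$ at the star tree
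to $2$ far from it, without knowledge of $\mu$. Having no bias, it uniformly
outperforms the AIC in the sense of \cite{MAR}.

\subsection{Multiple half-lines model}

\begin{prop}\label{prop:rays}
Let the rays have unit vectors $u_1,\dots,u_l$ in cyclic order. An unbiased penalty
exists if and only if, for each sector of angle less than $\pi$ between consecutive
rays, $u_i-u_{i+1}$ is parallel to none of the $u_j$. In that case \eqref{eq:unif}
holds. For equally spaced rays, an unbiased penalty exists if and only if
$l\notin\{6,10,14,\dots\}$.
\end{prop}

\begin{proof}
The wall consists of the bisectors of those sectors, with jumps parallel to
$u_i-u_{i+1}$. There are finitely many such directions, so the first two claims follow
from Theorem~\ref{thm:poly}. Equally spaced rays form a convex set if $l\le2$. If
$l\ge3$, a jump is parallel to a ray exactly when
$\pi/2+\pi/l\equiv2\pi j/l\pmod\pi$ for some integer $j$. This says that $l/2+1$ is an
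even integer.
\end{proof}

For $l=6$ the model is a union of three lines, defined by one cubic equation. Degree
two is thus best possible in Theorem~\ref{thm:classes}(a), and exceptional matrices do
occur in Theorem~\ref{thm:classes}(b).

\subsection{Tree space and orthant spaces}

\begin{theorem}\label{thm:flag}
The orthant space $\M_\Gamma$ has an unbiased penalty for every $G$ if and only if
$\Gamma$ is flag. In that case \eqref{eq:unif} holds with
$c=1/(5\sqrt{\operatorname{cond}G})$, where $\operatorname{cond}G$ is the ratio of the
largest to the smallest eigenvalue of $G$.
\end{theorem}

\begin{proof}
Let $\Gamma$ be flag. Take $x\in W$ with nearest points $p,q$, having supports $A,B$,
and take any face $T$. Let $p'$ be the restriction of $p$ to the coordinates in
$A\setminus(B\cup T)$, and $q'$ the restriction of $q$ to those in
$B\setminus(A\cup T)$. Put $m=(p+q)/2$ and $m'=m-(p'+q')/2$. Then $m'\ge0$, and its
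support is
\[
(A\cap B)\cup\left((A\cup B)\cap T\right).
\]
Any two elements of this set lie together in $A$, in $B$ or in $T$. By the flag
property, $m'\in\M_\Gamma$.

The positive coordinates of $p$ can be varied within the model, so $x-p$ is orthogonal
to $p'$. Likewise $x-q$ is orthogonal to $q'$. Using also
$|x-m|^2=|x-p|^2-|J|^2/4$, we get
\[
0\le|x-m'|^2-|x-p|^2=-\tfrac14|J|^2+\tfrac12\ip J{p'-q'}+\tfrac14|p'+q'|^2 .
\]
With $\delta=|p'|+|q'|$ this gives $|J|^2\le2|J|\delta+\delta^2$, and so
$\delta\ge(\sqrt2-1)|J|$.

If $v$ is any vector supported on $T$, then $p'$ and $-q'$ are coordinate
restrictions of $J-v$. Hence $\delta\le2\sqrt{\operatorname{cond}G}\,|J-v|$. This
proves \eqref{eq:unif}, and Theorem~\ref{thm:poly}(c) supplies the penalty.

If $\Gamma$ is not flag, it has a minimal non-face $F$ with $|F|\ge3$. Take $G=I$ and
distinct $i,j\in F$. Consider the points $x$ with $0<x_i=x_j<1$, with $x_s>1$ for the
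other $s\in F$, and with $x_s<0$ for $s\notin F$. Their nearest points are the
restrictions of $x$ to $F\setminus\{i\}$ and $F\setminus\{j\}$. On this set of
positive $\nu$-measure the jump is supported on the face $\{i,j\}$. By
Theorem~\ref{thm:poly}(a), no unbiased penalty exists.
\end{proof}

\begin{corollary}
For any number of taxa and any $G$, tree space has an unbiased penalty whose moments
are each bounded uniformly over all trees, including those with polytomies.
\end{corollary}

\subsection{Best subset model}

\begin{theorem}\label{thm:subset}
Let $1\le k<N$ and $\min(N,3k)\le d$. For every design $X$ outside a proper algebraic
subset, the best subset model has an unbiased penalty with
\[
\sup_{\mu\in\M}\E_\mu|g(Z)|^\gamma<\infty\quad\text{for all }1\le\gamma<\infty .
\]
If $X$ has orthonormal columns and $2\le k<N$, there is no unbiased penalty.
\end{theorem}

Appendix~\ref{app:subset} contains the proof. Orthogonal designs, for which degrees
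of freedom after search are most easily computed \cite{Tib}, are thus exceptional for
the problem of estimating them.

\section{Using the AICu with i.i.d.\ samples}\label{sec:iid}

We now treat data on a finite sample space, such as gene tree topologies or site
patterns. The Fisher information is no longer known.

\begin{assump}\label{ass:iid}
The map $\theta\mapsto\pi_\theta$ is a smooth injective immersion of an open set
$\Theta\subseteq\R^d$ into an open probability simplex, with Fisher information
$\I(\theta)$. The candidate model is $\Theta_0=\M\cap B$, where $\M$ is a closed
semialgebraic cone and $B\subset\Theta$ is compact. The generating parameter lies in
$\Theta_1=\M\cap B'$, where $B'$ is a compact subset of the interior of $B$.
\end{assump}

The restriction to $B$ keeps fitted probabilities positive, so that the target is
finite. Let $\ell_n$ be the log-likelihood of $n$ observations and
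$\widehat\theta_n$ a maximizer over $\Theta_0$. The target is
\[
\Delta_n(\theta)=-2n\,\E_\theta\sum_x\pi_\theta(x)\log\pi_{\widehat\theta_n}(x).
\]
We call statistics $g_n$ \emph{uniformly asymptotically unbiased} if
\[
\sup_{\theta\in\Theta_1}
\left|\E_\theta\left\{-2\ell_n(\widehat\theta_n)+2g_n\right\}-\Delta_n(\theta)\right|\to0 .
\]
The supremum includes parameters at distance of order $n^{-1/2}$ from a singularity.
These are not controlled by the pointwise consistent corrections of \cite{MAR}.

\begin{theorem}\label{thm:iid}
Let Assumption~\ref{ass:iid} hold.
\begin{enumerate}
\item[(a)] Suppose $\M$ is polyhedral and satisfies \eqref{eq:unif} with one constant
$c$ for all $G=\I(\theta)$, $\theta\in\Theta_0$. Then there are uniformly
asymptotically unbiased $g_n$ with
$\sup_n\sup_{\theta\in\Theta_1}\E_\theta|g_n|^\gamma<\infty$ for all
$1\le\gamma<\infty$.
\item[(b)] Suppose $0$ is an interior point of $B'$, and there are uniformly
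asymptotically unbiased $g_n$ with variance bounded in $n$ and $\theta\in\Theta_1$.
Then $\M$ has an unbiased penalty of finite variance for $G=\I(0)$.
\end{enumerate}
\end{theorem}

This theorem and the next corollary are proved in Appendix~\ref{app:iid}. By part (b),
for each of the models above with no unbiased penalty, the bias can be removed
uniformly only at the price of unbounded variance.

\begin{corollary}\label{cor:T3}
For the trinomial model $T3$ with counts $n_1,n_2,n_3$, evaluate the penalty of
Proposition~\ref{prop:T3} at $x_i=(3n_i-n)/\sqrt{2n}$. The resulting statistics are
uniformly asymptotically unbiased, with uniformly bounded moments.
\end{corollary}

This criterion coincides with the AIC unless two of the counts exceed $n/3$.

\begin{corollary}\label{cor:CFN}
Consider the two-state symmetric substitution model on any fixed number of taxa, with
topology and edge lengths estimated by maximum likelihood. Let $\Theta_1$ be any
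compact set of trees with positive pendant edge lengths, where internal edges may have
length zero. Then Assumption~\ref{ass:iid} holds for a suitable $B$, and there are
uniformly asymptotically unbiased penalties with uniformly bounded moments.
\end{corollary}

\begin{proof}
Let $\theta$ assign a real weight to every split $s$. Regard site patterns $(X_i)$,
with $X_i=\pm1$, up to a global change of sign. Define $\pi_\theta$ by
\[
\E_\theta\prod_{i\in A}X_i=\exp\Big(-2\sum_{s:\,|s\cap A|\text{ odd}}\theta_s\Big),
\qquad|A|\text{ even}.
\]
This is the Hadamard conjugation of Hendy and Penny \cite{HP}. It agrees with the
substitution model on tree space, and has a smooth inverse on its image. The open set
$\Theta=\{\theta:\pi_\theta>0\}$ contains $\Theta_1$, and we take for $B$ any compact
neighborhood of $\Theta_1$ in $\Theta$. The condition number of $\I(\theta)$ is
bounded on $B$, so Theorems~\ref{thm:flag} and~\ref{thm:iid}(a) apply.
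\end{proof}

\section{Discussion}

A singular model can have an AIC in Akaike's original sense, even though its effective
number of parameters cannot be estimated consistently and its maximum likelihood
estimator is discontinuous. What matters is the direction of the jumps. In tree space,
every jump exchanges incompatible splits, and this suffices for an unbiased penalty
with bounded moments.

Our classification is complete only for polyhedral models. For curved models we have
proved sufficiency, with an integrable penalty. Remark~\ref{rem:var} shows that finite
variance can fail in general, and we do not know whether it can always be achieved for
quadratic cones.

The constants in Lemma~\ref{lem:explicit} grow rapidly with the number of cones, and
we do not claim an efficient algorithm for large trees or designs. Unbiased penalties
are not unique, and they can take negative values. Unbiasedness alone also does not
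guarantee better model choices. Finding penalties of least variance is a natural next
step.

\appendix

\section{Derivation of the AICu for model $T3$}\label{app:T3}

\begin{proof}[Proof of Proposition~\ref{prop:T3}]
Here $\dv P=1$ almost everywhere. Consider the wall between the rays of $u_2$ and
$u_3$, and use $(a,b)=(x_2,x_3)$ as linear coordinates on the plane. Then $\phi$ is
proportional to $e^{-c(a^2+ab+b^2)}$ with $c=2/3$. The wall is $a=b>0$. On it,
$|J|=\sqrt3\,a$ and $\sigma=\sqrt3\,\delta(a-b)$, so its contribution to $\nu$ is
$\nu_1=3a_+\delta(a-b)$.

The three factors of the operator
$\mathcal D=\partial_a\partial_b(\partial_a-\partial_b)$ differentiate in directions
orthogonal to $u_3$, $u_2$ and $u_1$, respectively. Hence
$\mathcal De^{\ip\mu z}=0$ for $\mu\in\M$. Put
\[
w=\min(a_+,b_+)^2(b-a).
\]
This function is $C^1$ and piecewise polynomial. The singular part of
$\mathcal D(w\phi)$ therefore comes only from jumps in the second derivatives of $w$
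across three rays. The rays on $a=0$ and $b=0$ contribute nothing, because
$\mathcal D$ contains neither $\partial_a^3$ nor $\partial_b^3$. In the positive
quadrant,
\[
w=a^2(b-a)+(a+b)(a-b)_+^2,\qquad\mathcal D\,(a-b)_+^2=-4\delta(a-b).
\]
The singular part is thus $-8a_+\phi\,\delta(a-b)$, and
\begin{equation}\label{eq:T3}
\tfrac38\mathcal D(w\phi)=R\phi-\phi\,\nu_1
\end{equation}
for a function $R$ supported on the positive quadrant. Exchanging $a$ and $b$ changes
the signs of both $w$ and $\mathcal D$, so $R$ is symmetric.

For $0<a<b$ we have $(\partial_a-\partial_b)(w\phi)=v\phi$, with
$v=2ab-4a^2+ca^2(b-a)^2$. Then
\begin{align*}
\tfrac83R&=\left(\partial_a-c(2a+b)\right)\left(\partial_b-c(a+2b)\right)v\\
&=2+c(2a^2+14ab-4b^2)+9c^2a^2(b^2-2ab-a^2)+c^3a^2(b-a)^2(a+2b)(2a+b).
\end{align*}
Integrating \eqref{eq:T3} against $e^{\ip\mu z}$ gives
$\E_\mu R(Z)=\int\phi(x-\mu)\,d\nu_1(x)$ on $\M$. The corresponding quadrants for the
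three walls are disjoint, and together they form the set where two of the $x_i$ are
positive. Adding the three functions $R$ to $\dv P=1$ gives the formula.

On that set, $z$ makes an angle of at least $\pi/6$ with every ray of $\M$. So
$|z|\le2\dist(z,\M)$ there, and the bound follows.
\end{proof}

\section{Derivation of the AICu for the best subset model}\label{app:subset}

\begin{proof}[Proof of Theorem~\ref{thm:subset}]
Suppose first that the columns are orthonormal and $k\ge2$. On the part of the wall
where the $k$th and $(k+1)$st largest absolute coefficients are tied, the jump is a
combination of two columns. It thus lies in $\M$, and Theorem~\ref{thm:poly}(a)
applies.

For the positive claim, fix $k$-subsets $S_1\ne S_2$ and $T$, with column spans $A$,
$B$ and $L$. There are finitely many such triples. We may assume that the columns
indexed by $S_1\cup S_2\cup T$ are independent. Put $m=|S_1\setminus S_2|$ and
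\[
Q(z)=\tfrac12\left(|\Pi_Az|^2-|\Pi_Bz|^2\right).
\]
The kernel of $\Pi_A-\Pi_B$ is $(A\cap B)\oplus(A+B)^\perp$, so $Q$ has rank $2m$. Let
$\nu'$ be the part of $\nu$ where $p\in A$ and $q\in B$. It is carried by $\{Q=0\}$,
and there $J=\nabla Q$ and $|J|\le2\dist(x,\M)$.

If $m=1$, then $\Pi_A-\Pi_B=vv^T-v'v'^T$, where $v\in A$ and $v'\in B$ are unit
vectors orthogonal to $A\cap B$. We require the following.
\begin{itemize}
\item If $m=1$, neither $v+v'$ nor $v-v'$ lies in $L$.
\item If $m\ge2$, the form $Q$ is non-degenerate on some two-dimensional subspace
$E\subseteq L^\perp$.
\end{itemize}

\emph{The requirements hold generically.} The first is the non-vanishing of
$|\Pi_{L^\perp}(v+v')|^2\,|\Pi_{L^\perp}(v-v')|^2$, a rational function of $X$. The
second says that $\Pi_{L^\perp}(\Pi_A-\Pi_B)\Pi_{L^\perp}$, whose entries are rational
in $X$, has rank at least two. It therefore suffices to give one design for each
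triple.

Let $H=S_1\cap S_2$ and $D=S_1\triangle S_2$. Choose orthonormal vectors $e_s$ for
$s\in S_1\cup S_2\cup T$. Take $X_s=e_s$ for $s\notin D$, and
$X_a=e_a+\sum_{i\in H}c_{ia}e_i$ for $a\in D$. Then
\[
\Pi_A-\Pi_B=\sum_{a\in S_1\setminus S_2}e_ae_a^T-\sum_{a\in S_2\setminus S_1}e_ae_a^T .
\]
Put $X_a^*=e_a$ for $a\in D$, and $X_i^*=e_i-\sum_{a\in D}c_{ia}e_a$ for $i\in H$. Each
$X_s^*$ is orthogonal to all of these columns other than $X_s$. So $X_s^*\in L^\perp$
for $s\in(S_1\cup S_2)\setminus T$, and there are at least $m$ such indices.

If $m=1$ and $D=\{a,b\}$, set $c_{ia}=1$ and $c_{ib}=0$ for all $i$. Every $X_s^*$ then
has non-zero inner product with both $e_a+e_b$ and $e_a-e_b$, as required. If $m\ge2$,
pick two such indices $s,t$. Choose the $c_{ia}$ so that the components of $X_s^*$ and
$X_t^*$ in $\operatorname{span}(e_a:a\in D)$ are two distinct basis vectors. Then $Q$
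is non-degenerate on their span.

\emph{The requirements give the moment bounds.} Let $U$ be uniform on the unit ball of
$L^\perp$. We show that, for fixed $r$ and $\gamma<\infty$,
\begin{equation}\label{eq:sub}
\|\nu'*U\|_{L^\gamma(B(z,r))}\le C(1+\dist(z,\M))^2,
\end{equation}
with $C$ independent of $z$.

If $m=1$, then $\{Q=0\}$ consists of two hyperplanes with normals $v\pm v'\notin L$.
The surface measure of each, convolved with $U$, has a bounded density. This gives
\eqref{eq:sub}.

If $m\ge2$, then $\nu'\le|J|^2\delta(Q)$, where $\delta(Q)=\sigma/|\nabla Q|$ on
$\{Q=0\}$. Write $z=e+e'$, with $e\in E$ and $e'$ in the $Q$-orthogonal complement of
$E$. Then $Q(z)=Q(e)+Q(e')$, and $Q_1(z)=Q(e')$ is a non-zero quadratic form, since
$2m>2$. The set $\{Q=Q_1=0\}$ has codimension at least two. By the coarea formula,
$\delta(Q)$ is therefore a constant multiple of the integral over $e'$ of the measures
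$\delta(Q(e)+Q(e'))\,de$ on $E$.

For $t\ne0$, the measure $\delta(Q(e)-t)\,de$ gives every unit disc of $E$ mass at most
$C(1+\log^+(1/|t|))$. Indeed, if $Q|_E$ is definite, its total mass is bounded.
Otherwise, in suitable coordinates, it is $d\xi/|\xi|=d\zeta/|\zeta|$ on the hyperbola
$\xi\zeta=t$. The bound follows by integrating separately over $|\xi|\ge|t|^{1/2}$ and
$|\zeta|\ge|t|^{1/2}$.

With $U_E$ uniform on the unit disc of $E$, we conclude that
\[
\delta(Q)*U_E\le C\left(1+\log^+(1/|Q_1|)\right).
\]
The right side has uniformly bounded $L^\gamma$ norms on balls of fixed radius. This is
because, along all lines in a suitable fixed direction, $Q_1$ is a quadratic polynomial
with the same non-zero leading coefficient. Also $U\le C\,U_E*U'$, where $U'$ is
uniform on the unit ball of $L^\perp\cap E^\perp$. This proves \eqref{eq:sub}.

Sum \eqref{eq:sub} over $S_1,S_2$ and apply Lemma~\ref{lem:explicit}. For every
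$\mu\in\M$ we obtain $\|g\|_{L^\gamma(B(z,1))}\le C(1+|z-\mu|)^2$. Summing over a
lattice of balls against the Gaussian density bounds $\E_\mu|g|^\gamma$ uniformly.
\end{proof}

\section{Derivation of the AICu for i.i.d.\ samples}\label{app:iid}

Write $k_e(\mu;G)$ to show the dependence on $G$, and $\|\cdot\|$ for the Euclidean
norm. For $\mu\in\M$ we have $|P(Z)-\mu|\le2|Z-\mu|$, so $0\le k_e\le2d$. Define
$k_n(\theta)$ by
\[
2k_n(\theta)=\Delta_n(\theta)+2\,\E_\theta\,\ell_n(\widehat\theta_n).
\]
Statistics $g_n$ are uniformly asymptotically unbiased exactly when
$\E_\theta g_n-k_n(\theta)\to0$ uniformly on $\Theta_1$. By compactness, it suffices to
check this along convergent sequences of parameters. The following is a uniform
version of the main theorem of \cite{MAR}.

\begin{lemma}\label{lem:local}
If $\theta_n\in\Theta_1$, $\theta_n\to\theta_*$ and $G_n\to G=\I(\theta_*)$, then
$k_n(\theta_n)-k_e(\sqrt n\,\theta_n;G_n)\to0$.
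\end{lemma}

\begin{proof}
Put $\mu_n=\sqrt n\,\theta_n$. Passing to a subsequence, assume that the closed sets
$\M-\mu_n$ converge in the Kuratowski sense to a closed set $\M_\infty\ni0$. Its
nearest point map $P_\infty$ for the metric $G$ is single-valued almost everywhere.
Wherever it is, nearest points converge under convergence of the point, the set and the
metric. By dominated convergence,
\[
k_e(\mu_n;G_n)\to\E\ip\xi{P_\infty(\xi)},\qquad\xi\sim\mathcal N(0,G^{-1}).
\]

Let $\widehat\pi$ be the empirical distribution, and put
$e_n=\sqrt n(\widehat\pi-\pi_{\theta_n})$ and
$t_n=\sqrt n(\widehat\theta_n-\theta_n)$. Since $e_n$ has mean zero,
\begin{equation}\label{eq:kn}
k_n(\theta_n)=\E\sum_xe_n(x)\sqrt n
\left(\log\pi_{\widehat\theta_n}(x)-\log\pi_{\theta_n}(x)\right).
\end{equation}
We have
$\mathrm{KL}(\widehat\pi\|\pi_{\widehat\theta_n})\le
\mathrm{KL}(\widehat\pi\|\pi_{\theta_n})\le C\|e_n\|^2/n$, and $\theta\mapsto\pi_\theta$
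is bi-Lipschitz on $B$. Pinsker's inequality then gives $\|t_n\|\le C\|e_n\|$. So the
integrand in \eqref{eq:kn} is bounded in absolute value by $C\|e_n\|^2$, and is
uniformly integrable.

By the central limit theorem and Skorokhod's representation, assume that $e_n\to e$
almost surely. Put $\xi=G^{-1}\sum_xe(x)\,\partial_\theta\log\pi_{\theta_*}(x)$, which
has law $\mathcal N(0,G^{-1})$. Taylor expansion gives, locally uniformly in $t$,
\begin{equation}\label{eq:lan}
\ell_n(\theta_n+t/\sqrt n)-\ell_n(\theta_n)\to\ip t\xi-\tfrac12|t|^2 .
\end{equation}
The sets $\sqrt n(\Theta_0-\theta_n)$ also converge to $\M_\infty$, and $t_n$ is almost
surely bounded. Hence $t_n\to P_\infty(\xi)$ almost surely, and the integrand in
\eqref{eq:kn} tends to $\ip\xi{P_\infty(\xi)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iid}]
(a) Let $g_G$ be the penalty of Theorem~\ref{thm:poly}(c) for the metric $G$. Let
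$\widehat G$ be the Fisher information at the maximum likelihood estimate in $\Theta_0$
from the first $\lfloor\sqrt n\rfloor$ observations. Let $\widetilde\theta$ maximize
the likelihood of the remaining observations over $B$. These two statistics are
independent.

Apply the proof of Lemma~\ref{lem:local} with $\M=\R^d$. It shows that
$\xi_n=\sqrt n(\widetilde\theta-\theta)$ has uniformly bounded moments, and is
asymptotically normal along convergent sequences of parameters. Hence the Wasserstein
distance $W_1$ between its law and $\mathcal N(0,\I(\theta)^{-1})$ is at most some
$\delta_n>0$, uniformly on $\Theta_1$, with $\delta_n\to0$. Set
\[
g_n=\int g_{\widehat G}\left(\sqrt n\,\widetilde\theta+\sqrt{\delta_n}\,u\right)
\mathcal N(0,I)(du).
\]
Since $\sqrt n\,\theta\in\M$, we have
$|g_{\widehat G}(\sqrt n\,\theta+x)|\le C(1+\|x\|)$. Thus $|g_n|\le C(1+\|\xi_n\|)$,
which gives the moment bounds.

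Now let $\theta_n\to\theta_*$, so that $\widehat G\to\I(\theta_*)$ in probability.
Convolving two laws at $W_1$ distance at most $\delta_n$ with
$\mathcal N(0,\delta_nI)$ brings them within $\sqrt{\delta_n}$ in total variation.
Therefore the total variation distance between the law of $\xi_n+\sqrt{\delta_n}\,u$
and $\mathcal N(0,\widehat G^{-1})$ tends to zero in probability. By independence, the
Cauchy--Schwarz inequality and exact unbiasedness of $g_{\widehat G}$,
\[
\E[g_n\mid\widehat G]-k_e(\sqrt n\,\theta_n;\widehat G)\to0
\]
in probability. Lemma~\ref{lem:local} allows us to replace the second term by
$k_n(\theta_n)$. All these quantities are bounded, so $\E g_n-k_n(\theta_n)\to0$.

(b) As $k_n$ is bounded, the $g_n$ have bounded second moments. Let $Z_n$ be
$\I(0)^{-1}n^{-1/2}$ times the score at $0$. Under $\theta=0$, a subsequence of
$(g_n,Z_n)$ converges in law to some $(Y,Z)$. Fix $\mu\in\M$, and note that
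$\mu/\sqrt n\in\Theta_1$ for large $n$. By \eqref{eq:lan} and Le Cam's third lemma
\cite[Theorem 6.6]{vdV}, the limit law of $g_n$ under $\mu/\sqrt n$ is the law of $Y$
tilted by $\Lambda_\mu=e^{\ip\mu Z-|\mu|^2/2}$. Uniform integrability and
Lemma~\ref{lem:local} give $\E[Y\Lambda_\mu]=k_e(\mu)$, and Fatou's lemma gives
$\E[Y^2\Lambda_\mu]<\infty$. So $g(Z)=\E[Y\mid Z]$ is an unbiased penalty of finite
variance.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:T3}]
Take $\theta=\pi-(\frac13,\frac13,\frac13)$ and $G=\I(0)$. The stated $x_i$ are the
coordinates $\ip{z_n}{u_i}$ of
$z_n=\sqrt n\left(\widehat\pi-(\frac13,\frac13,\frac13)\right)$. With
$\mu_n=\sqrt n\,\theta_n$, Proposition~\ref{prop:T3} gives
$|g(z_n)|\le C(1+|z_n-\mu_n|^6)$, which bounds all moments.

Along a subsequence, either $\mu_n\to\mu$ or $|\mu_n|\to\infty$. In the first case
$\E g(z_n)\to k_e(\mu)$, by the central limit theorem and the almost everywhere
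continuity of $g$. In the second, $g(z_n)=1$ with probability tending to one, and the
limit set $\M_\infty$ is a line, so $k_e\to1$. In both cases Lemma~\ref{lem:local}
gives $\E g(z_n)-k_n(\theta_n)\to0$.
\end{proof}

\end{document}
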